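# THE PRICE OF AN UPDATE BUDGET IN AUTO-BIDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auto-bidder can recompute its multiplier only a limited number of times. We determine how much value this costs against the best online policy, which may act freely in every auction. Consider independent second-price auctions with arbitrary known, time-varying distributions and a hard budget $B$. We prove that $K$ updates at predetermined times lose $O(\sqrt B/K)$, for $K$ up to $B^{1/6}/\log B$. In stationary markets with $T$ rounds and $d$ constraints, the loss is at most $2\pi\sqrt T/K+O(d\sqrt K\log T)$, under a schedule that depends only on $T$ and $K$. Neither result needs a bound on curvature, on densities or on the number of types. The rate is optimal, even among policies that watch every auction and trigger their updates adaptively. Equally spaced updates can lose order $\sqrt{T/K}$, so they need quadratically more updates for the same guarantee. The upper bounds come from a *Shadow Market*, in which past traffic stands in for future traffic.

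## 1 INTRODUCTION

In real-time bidding, an advertiser's bids are value estimates scaled by a multiplier, and serving capacity limits how often that multiplier is recomputed. Anonymous (2027) model this limit as a budget of $K$ updates, with optimal value $\mathcal J^*(K)$. They show that $\mathcal J^*(K)$ is monotone, and they bound the cost of merging two intervals when the response curves are deterministic and smooth. In their experiments, ten well-timed updates come close to unrestricted control. This raises two questions. How fast does $\mathcal J^*(K)$ approach the unrestricted optimum? And must the update times be adaptive to achieve that rate?

Existing theory answers neither question for general markets. A single price loses $O(\sqrt T)$ against the fluid relaxation (Gallego & van Ryzin, 1994). Infrequent re-solving does better, but its guarantees depend on *structure*, such as a fixed finite set of types or a nondegenerate fluid solution (Reiman & Wang, 2008; Jasin & Kumar, 2012; Bumpensanti & Wang, 2020; Li et al., 2024). Without such structure, the best online policy can itself lose order $\sqrt T$ against hindsight (Arlotto & Gurvich, 2019). Fluid and hindsight benchmarks are then *too coarse* to show any rate in $K$. We must compare with the online optimum directly, although it has no usable formula.

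Our starting point is that a bidder who updates once per interval learns of random fluctuations one interval late. We remove this delay by building a second market, with the same law as the real one, whose next interval is generated from real intervals that have already ended. The optimal policy can be run on this *Shadow Market* ahead of time. The two markets have almost the same total fluctuation, except for the changes in scale from one interval to the next. The loss is therefore governed by how *smoothly* the interval lengths decrease to zero. The smoothest schedule is a squared cosine, and it gives the rate $1/K$.

Our contributions are as follows. (i) For stationary markets with any number of constraints, one universal schedule comes within $O(\sqrt T/K)$ of the online optimum (Theorem 1). (ii) For arbitrary independent non-stationary traffic with one budget, the same schedule, measured in spending variance, comes within $O(\sqrt B/K)$ (Theorem 2). (iii) No trigger improves the worst-case order, and equal spacing does not attain it (Theorem 3 and Proposition 1). Corollary 1 gives the ranges of $K$ in which the bounds match. To our knowledge, no bound better than order $\sqrt T$ was known for limited updates uniformly over these markets.

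## 2 PRELIMINARIES

In each round $t=1,\dots,T$, a nonempty finite *menu* $\mathcal A_t$ of outcomes $(v,c)$ is drawn. The value $v$ is bounded, and the consumption $c\in\mathbb R^d$ has Euclidean norm $|c|\le1$. Menus are independent, their laws are known, and past menus are observed. The market is *stationary* if the laws are identical. A policy selects $(\hat v_t,\hat c_t)\in\mathcal A_t$ and earns

$$\mathbb E\Big[\sum_t\hat v_t-\Psi\Big(\sum_t\hat c_t\Big)\Big],\tag{1}$$

where $\Psi$ is convex and 1-Lipschitz. The function $\Psi$ can penalize overspending or a missed cost-per-action target. A Lipschitz constant $L$ multiplies our upper bounds by $L$. Let $\mathrm{OPT}$ be the supremum of (1) over *all* online policies, which see $\mathcal A_t$ before selecting.

A *price policy* posts $\lambda\in\mathbb R^d$ before seeing the menu and takes the outcome attaining

$$h_t(\lambda)=\max_{(v,c)\in\mathcal A_t}\{v-\langle\lambda,c\rangle\}.$$

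Write $c_t(\lambda)$ for the consumption of that outcome. We assume that for each $\lambda$ the maximizer is almost surely unique. Arbitrarily small continuous noise on the values ensures this.

Let $\mathcal J^*(K)$ be the best payoff of a price policy with at most $K$ updates, counting the first. Its update times may depend on the history in any way. For a partition $\mathcal P=\{I_1,\dots,I_K\}$ of the horizon into consecutive intervals, let $\mathcal J(\mathcal P)$ be the best payoff when updates occur only at the start of each interval. The posted prices may still depend on the history. Thus $\mathcal J(\mathcal P)\le\mathcal J^*(K)\le\mathrm{OPT}$. We write $Q_j(\lambda)=\sum_{t\in I_j}c_t(\lambda)$.

Under *hard budgets* $B_1,\dots,B_d$ there is no penalty, and an outcome that would exceed a budget is replaced by $(0,0)$. This case reduces to (1).

**Lemma 1 (Hard Budgets).** *Suppose that every menu contains $(0,0)$, that values and consumptions are nonnegative, and that $v\le\rho c_i$ whenever $c_i>0$. Then $\mathrm{OPT}-\mathcal J(\mathcal P)$ under hard budgets exceeds the same gap under $\Psi(x)=\rho\sum_i(x_i-B_i)^+$ by at most $\rho d$.*

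Our main example is a **budgeted second-price market**. It has $d=1$ and a hard budget $B$. Each menu is $\{(0,0)\}$ or $\{(0,0),(v_t,c_t)\}$ with $0<v_t\le c_t\le1$, which normalizes the largest payment and the largest value per unit spent. Posting $\lambda$ means bidding with multiplier $1/\lambda$.

Anonymous (2027) impose the budget in expectation. In a truthful auction one multiplier is then optimal, so we impose the budget on realized spending. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 THEORETICAL ANALYSIS

**Overview.** We first define the roughness of a schedule and exhibit a smooth one (Section 3.1). Roughness bounds the loss in stationary markets (Section 3.2) and, after a change of clock, in non-stationary markets with one budget (Section 3.3). We then show that the resulting rate cannot be improved (Section 3.4). Complete proofs are in Appendix B.

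### 3.1 Roughness and the Cosine Schedule

For $x_1,\dots,x_K\ge0$, set $x_{K+1}=0$ and define

$$\operatorname{rough}(x)=\Big(\sum_{j=1}^K\big(\sqrt{x_j}-\sqrt{x_{j+1}}\big)^2\Big)^{1/2}.$$

The *cosine weights* are

$$w_j=\frac4{2K+1}\cos^2\frac{(j-\frac12)\pi}{2K+1},\qquad j=1,\dots,K.\tag{2}$$

**Lemma 2 (Roughness of the Cosine Schedule).** *The weights decrease and sum to one. If $x_j\ge0$ and $|x_j-Sw_j|\le1$ for all $j$, where $S\ge0$, then*

$$\operatorname{rough}(x)\le\frac{\pi\sqrt S}{2K+1}+2\sqrt K.$$

To obtain the *cosine schedule*, take the lengths $\lfloor Tw_j\rfloor$, add one to the first few so that they sum to $T$, and discard empty intervals. For $K=10$, the intervals cover about 18.9, 18.1, 16.5, 14.3, 11.6, 8.8, 6.0, 3.6, 1.7 and 0.4 percent of the horizon.

### 3.2 Stationary Markets with Many Constraints

**Theorem 1 (Universal Schedule).** *In a stationary market with $T\ge2$, let $\mathcal P$ have interval lengths $n_1\ge\dots\ge n_K\ge1$. Then*

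$$\mathrm{OPT}-\mathcal J(\mathcal P)\le4\operatorname{rough}(n)+Cd\sqrt K\log T.$$

*In particular, the cosine schedule satisfies*

$$\mathrm{OPT}-\mathcal J(\mathcal P)\le\frac{2\pi\sqrt T}{K}+Cd\sqrt K\log T.\tag{3}$$

*Proof sketch.* We construct a policy whose prices form a martingale ending at a subgradient of $\Psi$. The same martingale bounds $\mathrm{OPT}$ by duality in a Shadow Market whose interval $j$ is a subsample of real interval $j-s$. After averaging over lags $s$ with weights $2^{-s}$, this bound cancels against the policy's payoff. What remains is a covariance with the samples left out, which roughness controls, and a concentration error. See Appendix B.3.

### 3.3 Non-Stationary Markets

In a budgeted second-price market, let $\lambda^*$ be the smallest $\lambda\in[0,1]$ with $\sum_t\mathbb Ec_t(\lambda)\le B$. Put

$$\sigma^2=\sum_t\operatorname{Var}c_t(\lambda^*)\le B.$$

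For $j<K$, end $I_j$ at the first time at which the accumulated variance reaches $(w_1+\dots+w_j)\sigma^2$. End $I_K$ at $T$. We call this the *variance-clock schedule*. Some of its intervals may be empty.

**Theorem 2 (Arbitrary Independent Traffic).** *In every budgeted second-price market with $B\ge2$, the variance-clock schedule satisfies*

$$\mathrm{OPT}-\mathcal J(\mathcal P)\le\sqrt{\frac\pi8}\,\frac{\sigma}{K}+CB^{1/4}\sqrt K\log B.\tag{4}$$

The bound does not depend on $T$, or on how much the distributions change between rounds.

*Proof sketch.* Past auctions no longer have the law of future ones, but their total spending is nearly Gaussian. We couple the fluctuation in shadow interval $j+1$ to the real fluctuation in interval $j$. The real bidder then copies the optimal policy's net correction to spending, using one multiplier per interval. Shrinking and clipping these corrections makes their own randomness negligible. See Appendix B.4.

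### 3.4 Limits of Triggers and of Equal Spacing

**Theorem 3 (Lower Bound for Every Trigger).** *There is an absolute $c_0>0$ such that, for all large $T$, some stationary budgeted second-price market with $B=\lfloor T/2\rfloor$ has $\mathrm{OPT}=\mathcal J^*(T)$ and*

$$\mathrm{OPT}-\mathcal J^*(K)\ge c_0\frac{\sqrt T}{K}\qquad\text{for all }1\le K\le c_0T.$$

*The same holds with the penalty $(x-B)^+$ in place of the hard budget.*

*Proof sketch.* Frequent premium impressions make the remaining budget diffuse, and the optimal threshold for rare ordinary impressions diffuses with it. A threshold with $K$ constant pieces has mean squared error of order at least $1/K$, wherever the pieces begin. See Appendix B.5.

**Proposition 1 (Equal Spacing).** *There is an absolute $c_0>0$ such that, for every $T\ge2$, some stationary budgeted second-price market with $B=\lfloor T/2\rfloor$ has $\mathrm{OPT}-\mathcal J(\mathcal P)\ge c_0\sqrt{|I_K|}-C$ for every $\mathcal P$. In particular, equal intervals lose at least $c_0\sqrt{T/K}-C$.*

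Comparing the two terms in (3) and (4), and applying Theorem 3, gives the following.

**Corollary 1 (The Price of an Update Budget).** *For large $T$ and large integer $B$, the worst case of $\mathrm{OPT}-\mathcal J^*(K)$ is*

- *$\Theta(\sqrt T/K)$ over stationary markets, when $K\le T^{1/3}/(d\log T)^{2/3}$;*
- *$\Theta(\sqrt B/K)$ over budgeted second-price markets, when $K\le B^{1/6}/\log B$.*

*In both cases, predetermined update times attain this order.*

For a fixed $\varepsilon$ and a long horizon, guaranteeing a loss of at most $\varepsilon\sqrt T$ therefore takes $\Theta(1/\varepsilon)$ well-placed updates. It takes $\Omega(1/\varepsilon^2)$ equally spaced ones.

## 4 ALGORITHM DESIGN

### 4.1 Martingale Prices

The policy for Theorem 1 posts a price that equals the expectation of its successor. Let $\Lambda_K(x)$ be the subgradient of $\Psi$ at $x$ with least norm. For $j=K,\dots,1$, let $\Lambda_{j-1}(x)$ be a solution in the unit ball of

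$$\lambda=\mathbb E\,\Lambda_j\big(x+Q_j(\lambda)\big).\tag{5}$$

Appendix B.3 shows that a measurable solution exists. On $I_j$ the policy posts $\Lambda_{j-1}(X_{j-1})$, where $X_j$ is its total consumption through $I_j$ and $X_0=0$.

### 4.2 Tracking a Shadow Market

The policy for Theorem 2 imitates any given online policy for the penalty $\Psi(x)=(x-B)^+$. Let

$$\xi_j=Q_j(\lambda^*)-\mathbb EQ_j(\lambda^*),\qquad \bar D_j(\lambda)=\mathbb E[Q_j(\lambda)-Q_j(\lambda^*)].$$

Set $\varepsilon=\sqrt K/B^{1/4}$ and $m=\sqrt B\log B$. Primes denote shadow quantities. At the start of $I_j$, the policy takes four steps.

1. **Extend the shadow.** For $j=1$, draw the shadow interval independently. For $j>1$, draw it from $\xi_{j-1}$ using the coupling in Appendix B.4.
2. **Read the correction.** Run the given policy on the shadow. Let $D'_j$ be its spending in interval $j$ minus $Q_j'(\lambda^*)$.
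3. **Shrink, clip and average.** Let $Y_j$ be the projection of $(D'_1+\dots+D'_j)/(1+\varepsilon)$ onto $[-m,m]$, with $Y_0=0$. Put $y_j=Y_j-Y_{j-1}$. Let $\bar y_j$ be its average over all private randomness, with the real history held fixed.
4. **Post a price.** Choose $\lambda\in[0,1]$ with $\bar D_j(\lambda)=\bar y_j$. Post $0$ if $\bar y_j>\bar D_j(0)$, and post $1$ if $\bar y_j<\bar D_j(1)$.

In both designs, the schedule is fixed before any bidding policy is optimized.

## 5 CONCLUSION

The worst-case cost of an update budget falls as $1/K$ on the scale of the market's fluctuations. At this order, timing can be separated from bidding, as Anonymous (2027) advocate, and the timing need not be adaptive.

The results have limits. They assume independent rounds with known laws, and triggers may help much more under unforeseen correlated shifts or on particular markets. We bound the number of updates, not the computation per update. The optimal rate beyond the ranges in Corollary 1 remains open, as does the case of arbitrary non-stationarity with several constraints.

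## A Related Work

### A.1 Infrequent Re-Solving and Structural Assumptions

The closest results concern a fixed finite set of request types. Reiman & Wang (2008) obtain loss $o(\sqrt T)$ with one triggered re-solve. Jasin & Kumar (2012) obtain bounded loss under nondegeneracy. Bumpensanti & Wang (2020) remove that condition using $O(\log\log T)$ re-solves, and Li et al. (2024) treat unknown probabilities and a prescribed number of re-solves. The constants in these results depend on the instance, so they do not conflict with Theorem 3. For non-stationary arrivals, Xu et al. (2026) obtain polylogarithmic regret under additional structural assumptions. Our bounds are uniform over instances and use the online optimum as the benchmark, as Papadimitriou et al. (2021) do for matching.

### A.2 Few Prices and Worst-Case Ratios

Perez-Salazar et al. (2022) show that $k$ thresholds come within $O(\log k/k)$ of the best worst-case ratio in the single-item i.i.d. prophet problem. Jiang et al. (2022) and Huang (2026) study static prices and few price levels for many units. These works compare with a prophet. They do not give a vanishing gap to the online optimum on the scale $\sqrt B$.

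### A.3 Sampled Control and Sources of Our Techniques

Krylov (1999) bounds the error of piecewise constant controls for diffusions. Åström & Bernhardsson (2002) show that event triggering gains a constant factor for an integrator, a phenomenon that Theorem 3 echoes. Martingale bid prices appear in Akan & Ata (2009), and our dual bound belongs to the tradition of Rockafellar & Wets (1976) and Brown et al. (2010). Shifting the noise by one interval is related to the familiar fact that the two orders of an operator splitting differ only at their ends (cf. Strang, 1968). Hard markets with rare intermediate values appear in Arlotto & Gurvich (2019) and Besbes et al. (2022).

## B Proofs of Theoretical Results

### B.1 Proof of Lemma 1

A policy that respects the budgets pays no penalty. Hence the hard optimum is at most the penalized one.

Conversely, run a penalized price policy under hard budgets, computing its prices as if nothing were blocked. Let $x$ be its total consumption without blocking. An outcome blocked by resource $i$ has $c_i>0$, and it occurs in a round at whose end the unblocked consumption of $i$ exceeds $B_i$. Such rounds consume at most $(x_i-B_i)^++1$ of resource $i$ in total. The blocked value is therefore at most $\Psi(x)+\rho d$. □

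### B.2 Proof of Lemma 2

Let $\omega=\pi/(2K+1)$. We have $\cos((j-\frac12)\omega)=\sin((K+1-j)\omega)$, which decreases to zero at $j=K+1$. Since $\sum_{k=1}^K\sin^2(k\omega)=(2K+1)/4$, the weights sum to one. Moreover,

$$\cos((j-\tfrac12)\omega)-\cos((j+\tfrac12)\omega)=2\sin(\omega/2)\sin(j\omega),$$

so $\operatorname{rough}(w)=2\sin(\omega/2)\le\omega$. Finally, $|\sqrt{x_j}-\sqrt{Sw_j}|\le1$, and the triangle inequality gives the claim. □

### B.3 Proof of Theorem 1

We use a standard multiplicative concentration argument in the following form.

**Lemma 3.** *Let $g_1,\dots,g_n$, with $n\le T$ and $T\ge2$, be independent random functions on $\{|z|\le2\}\subset\mathbb R^d$. Suppose that each is nonnegative, 2-Lipschitz and zero at $0$. Put $R=\sum_tg_t$ and $r(z)=\mathbb ER(z)$. For every random $\Delta$ in this ball, however it depends on the $g_t$,*

$$\mathbb ER(\Delta)\le2\,\mathbb Er(\Delta)+Cd\log T\,\big((\mathbb E|\Delta|^2)^{1/2}+1/T\big).$$

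*Proof.* Take a $T^{-2}$-net $\mathcal N$ of the ball with at most $(5T^2)^d$ points. For $z\ne0$ we have $g_t(z)/(2|z|)\in[0,1]$. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E\exp\frac{R(z)-2r(z)}{2|z|}\le1.$$

Let $Z$ be the largest positive part of this ratio over $\mathcal N\setminus\{0\}$. Then $\Pr(Z>y)\le|\mathcal N|e^{-y}$, so $(\mathbb EZ^2)^{1/2}\le Cd\log T$. Rounding $\Delta$ to the net gives

$$R(\Delta)-2r(\Delta)\le2(|\Delta|+T^{-2})Z+6/T.$$

Apply Cauchy–Schwarz. □

**Existence of the policy.** The map $\Lambda_K$ is Borel with values in the unit ball. Suppose that the same holds for $\Lambda_j$. Menus are finite and maximizers are unique, so for each fixed $\lambda$ the map $Q_j(\cdot)$ is almost surely constant near $\lambda$. By bounded convergence, the right side of (5) is continuous in $\lambda$. Brouwer's theorem gives a solution.

The norm of the difference between the two sides of (5) is Borel in $x$ and continuous in $\lambda$. Such a function has a Borel minimizer over a compact set (Aliprantis & Border, 2006, Theorem 18.19). This defines $\Lambda_{j-1}$.

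**The policy's payoff.** Let $\mathcal F_j$ be generated by the menus through $I_j$. By (5), $\lambda_j=\Lambda_j(X_j)$ is a martingale in the unit ball. Define

$$\Delta_j=\lambda_j-\lambda_{j-1},\qquad\delta_j^2=\mathbb E|\Delta_j|^2,\qquad\gamma_j=\mathbb E\langle\Delta_j,Q_j(\lambda_{j-1})\rangle.$$

Martingale increments are orthogonal. Also, $Q_j(\lambda_{j-1})$ can be centered given $\mathcal F_{j-1}$ without changing $\gamma_j$. Therefore

$$\sum_j\delta_j^2\le1,\qquad|\gamma_j|\le\delta_j\sqrt{n_j}.\tag{6}$$

Put $\varphi(\lambda)=\mathbb Eh_t(\lambda)$, $f_j=\mathbb E\varphi(\lambda_j)$ and $H_j=\sum_{t\in I_j}h_t$. The value collected on $I_j$ is $H_j(\lambda_{j-1})+\langle\lambda_{j-1},Q_j(\lambda_{j-1})\rangle$. Since $\lambda_K\in\partial\Psi(X_K)$, we have $\Psi(X_K)=\langle\lambda_K,X_K\rangle-\Psi^*(\lambda_K)$, where $\Psi^*$ is the convex conjugate. By the martingale property, the policy earns exactly

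$$W=\mathbb E\Psi^*(\lambda_K)+\sum_jn_jf_{j-1}-\sum_j\gamma_j.\tag{7}$$

**A Shadow Market with lag $s$.** Fix an integer $s\ge1$. For $j\le s$, fill shadow interval $j$ with fresh independent menus. For $j>s$, fill it with a uniformly random subsample of size $n_j$ from real interval $j-s$. This is possible because the lengths are nonincreasing. No menu is used twice, so the shadow has the law of the real market.

Run any online policy on the shadow. Add its random seed, the fresh menus and the subsampling indices to every $\mathcal F_j$. They are independent of the real menus, so $(\lambda_j)$ remains a martingale. For $i<0$, set $\mathcal F_i=\mathcal F_0$, $\lambda_i=\lambda_0$ and $f_i=f_0$.

Fenchel's inequality bounds the realized shadow payoff by

$$\Psi^*(\lambda_K)+\sum_t\big(\hat v'_t-\langle\lambda_K,\hat c'_t\rangle\big).$$

For $t\in I_j$, the selected outcome is $\mathcal F_{j-s}$-measurable. We may thus replace $\lambda_K$ by $\lambda_{j-s}$ in the expectation of its term, which is then at most $h'_t(\lambda_{j-s})$. The prices depend only on the real menus, so averaging over the subsamples and fresh menus gives

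$$\mathrm{OPT}\le\mathbb E\Psi^*(\lambda_K)+\sum_jn_ja_{j-s},\qquad a_i=\begin{cases}\mathbb EH_i(\lambda_i)/n_i,&i\ge1,\\ f_0,&i\le0.\end{cases}\tag{8}$$

**Evaluating a price on the data that produced it.** Fix $i\ge1$ and condition on $\mathcal F_{i-1}$. For $t\in I_i$, the functions

$$g_t(z)=h_t(\lambda_{i-1}+z)-h_t(\lambda_{i-1})+\langle z,c_t(\lambda_{i-1})\rangle$$

satisfy the hypotheses of Lemma 3. Since $\Delta_i$ has conditional mean zero,

$$\mathbb EH_i(\lambda_i)=n_if_{i-1}-\gamma_i+\mathbb ER(\Delta_i),\qquad\mathbb Er(\Delta_i)=n_i(f_i-f_{i-1}).$$

Lemma 3 and Jensen's inequality now give

$$a_i\le2f_i-f_{i-1}+\frac{e_i-\gamma_i}{n_i},\qquad e_i=Cd\log T\,(\delta_i+1/T).\tag{9}$$

For $i\le0$, we have $a_i=2f_i-f_{i-1}$ exactly.

**Averaging over lags.** The following sum telescopes:

$$\sum_{s\ge1}2^{-s}(2f_{j-s}-f_{j-s-1})=f_{j-1}.$$

Insert (9) into (8), average with weights $2^{-s}$, and subtract (7). With $n_i=0$ for $i>K$, and using $n_{i+s}\le n_i$, we obtain

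$$\mathrm{OPT}-W\le\sum_ie_i+\sum_{s\ge1}2^{-s}\sum_i\gamma_i\Big(1-\frac{n_{i+s}}{n_i}\Big).$$

By (6), Cauchy–Schwarz and the triangle inequality, the inner sum is at most

$$2\sum_i\delta_i\big(\sqrt{n_i}-\sqrt{n_{i+s}}\big)\le2s\operatorname{rough}(n).$$

Finally, $\sum_ss2^{-s}=2$ and $\sum_ie_i\le Cd\sqrt K\log T$. This proves the first bound, and Lemma 2 gives (3). □

### B.4 Proof of Theorem 2

By Lemma 1, we may work with $\Psi(x)=(x-B)^+$ at a cost of one.

**Centering the problem.** Let $B^*=\sum_t\mathbb Ec_t(\lambda^*)$. Expected spending is continuous in $\lambda$, so $\lambda^*(B-B^*)=0$. Define

$$\psi(z)=(B^*+z-B)^+-\lambda^*z.$$

This function is convex, nonnegative, 1-Lipschitz and zero at $0$. It also satisfies

$$\psi(z+u)\le\psi(z)+u^+-\lambda^*u.\tag{10}$$

For any selection of outcomes, put

$$D_j=\sum_{t\in I_j}\big(\hat c_t-c_t(\lambda^*)\big),\qquad L_j=\sum_{t\in I_j}\big(h_t(\lambda^*)-\hat v_t+\lambda^*\hat c_t\big)\ge0.$$

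With $M=\sum_j\xi_j$, the payoff equals the constant $\lambda^*B^*+\sum_t\mathbb Eh_t(\lambda^*)$ minus

$$\mathrm{cost}=\mathbb E\Big[\sum_jL_j+\psi\Big(M+\sum_jD_j\Big)\Big].$$

Costs are nonnegative, and posting $\lambda^*$ throughout costs at most $\sigma$. This proves (4) when $K>\sqrt B$. Assume from now on that $K\le\sqrt B$, so that $\varepsilon\le1$. We compare the cost of the policy in Section 4.2 with the cost, denoted $\mathrm{cost}'$, of the online policy that it imitates.

**The coupling.** We use the following theorem of Rio (2009); see also Bobkov (2018). If independent centered variables $\eta_t$ have total variance one, the quadratic Wasserstein distance between their sum and a standard normal is at most $C(\sum_t\mathbb E\eta_t^4)^{1/2}$.

Let $\sigma_j^2=\operatorname{Var}\xi_j$ and $\sigma_{K+1}=0$. The summands of $\xi_j$ are bounded by one, so their fourth moments sum to at most $\sigma_j^2$. Hence $\xi_j$ is within an absolute Wasserstein distance $C$ of $N(0,\sigma_j^2)$.

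Using independent private randomness for each $j$, make three draws.

- Given $\xi_j$, draw a standard normal $G_j$ with $\|\xi_j-\sigma_jG_j\|_2\le C$.
- If $j<K$, draw from $G_j$ a variable $\xi'_{j+1}$ with the law of $\xi_{j+1}$ and $\|\xi'_{j+1}-\sigma_{j+1}G_j\|_2\le C$.
- If $j<K$, draw the menus of shadow interval $j+1$ from their conditional law given $\xi'_{j+1}$.

The shadow intervals are independent and have the correct laws. Shadow interval $j$ is available before real interval $j$ begins.

Put $M'=\sum_j\xi'_j$ and $\xi'_{K+1}=0$, and let

$$U=M+\xi'_1-M'=\sum_{j=1}^K(\xi_j-\xi'_{j+1}).$$

Then $U$ is the Gaussian variable $\sum_j(\sigma_j-\sigma_{j+1})G_j$ plus $K$ mutually independent centered errors, each of $L^2$ norm at most $C$. The schedule has $|\sigma_j^2-\sigma^2w_j|\le1$. Lemma 2 therefore gives

$$\mathbb EU=0,\qquad\mathbb EU^+\le\frac{\operatorname{rough}(\sigma_1^2,\dots,\sigma_K^2)}{\sqrt{2\pi}}+C\sqrt K\le\sqrt{\frac\pi8}\frac\sigma K+C\sqrt K.\tag{11}$$

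**Realized and expected costs of a correction.** For $\lambda\in[0,1]$, let

$$R_j(\lambda)=\sum_{t\in I_j}\big[h_t(\lambda)-h_t(\lambda^*)+(\lambda-\lambda^*)c_t(\lambda^*)\big],\qquad r_j=\mathbb ER_j.$$

Every selection satisfies

$$(\lambda^*-\lambda)D_j-L_j\le R_j(\lambda),\tag{12}$$

with equality for the selection made by price $\lambda$. Define

$$F_j(y)=\max_{\lambda\in[0,1]}\{(\lambda^*-\lambda)y-r_j(\lambda)\},\qquad Z_j=\max_{\lambda\in[0,1]}\{R_j(\lambda)-(1+\varepsilon)r_j(\lambda)\}.$$

The function $F_j$ is convex and nonnegative, with $F_j(0)=0$. By (12),

$$(1+\varepsilon)F_j\Big(\frac{D_j}{1+\varepsilon}\Big)\le L_j+Z_j.\tag{13}$$

We claim that $\mathbb EZ_j\le C\varepsilon^{-1}\log(2/\varepsilon)$. Let $N(\mu)=\sum_{t\in I_j}|c_t(\mu)-c_t(\lambda^*)|$ and $\bar N=\mathbb EN$. Since $R_j(\lambda)$ is the integral of $N$ over the interval between $\lambda^*$ and $\lambda$,

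$$Z_j\le\sup_{\mu\in[0,1]}\big(N(\mu)-(1+\varepsilon)\bar N(\mu)\big)^+.$$

Fix one side of $\lambda^*$. Both $N$ and $\bar N$ are nondecreasing in the distance from $\lambda^*$, and $\bar N$ is continuous. For each integer $k\ge1$, choose $\mu_k$ on this side with $\bar N(\mu_k)=k$. If there is no such point, take the endpoint of $[0,1]$. Chernoff's bound with parameter $\varepsilon/2$ gives

$$\Pr\big(N(\mu_k)>(1+\varepsilon)k+x\big)\le e^{-\varepsilon^2k/4-\varepsilon x/2}.$$

Each $\mu$ satisfies $N(\mu)\le N(\mu_k)$ and $\bar N(\mu)\ge k-1$ for $k=\lfloor\bar N(\mu)\rfloor+1$. Summing over $k$ and both sides gives $\Pr(Z_j>x+2)\le8\varepsilon^{-2}e^{-\varepsilon x/2}$. Integration proves the claim.

**Shrinking and clipping.** Projection is monotone and 1-Lipschitz, so $y_j$ lies between $0$ and $D'_j/(1+\varepsilon)$. Applying (13) in the shadow gives $F_j(y_j)\le L'_j+Z'_j$.

Write $D'=\sum_jD'_j$. We have

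$$\psi(M'+Y_K)\le\psi\Big(M'+\frac{D'}{1+\varepsilon}\Big)+(|M'|-m)^+.$$

Indeed, suppose that $D'/(1+\varepsilon)>m$. If $M'+m\ge0$, use that $\psi$ is nondecreasing on $[0,\infty)$. Otherwise $\psi(M'+m)\le|M'|-m$. Clipping at $-m$ is symmetric.

By convexity, the first term on the right is at most $\psi(M'+D')+\varepsilon|M'|$. For the second, $\mathbb Ee^{\theta M'}\le e^{\theta^2\sigma^2}$ when $|\theta|\le1$. Taking $\theta=\pm1/\sqrt B$ gives $\mathbb E(|M'|-m)^+\le2e\sqrt B\,e^{-m/\sqrt B}\le C$. Altogether,

$$\mathbb E\Big[\sum_jF_j(y_j)+\psi(M'+Y_K)\Big]\le\mathrm{cost}'+\varepsilon\sigma+\frac{CK}\varepsilon\log\frac2\varepsilon.\tag{14}$$

**Implementing the corrections.** Let $\lambda^{(j)}$ be the price posted on $I_j$, and put $e_j=\bar y_j-\bar D_j(\lambda^{(j)})$. By the equality case of (12),

$$\mathbb E[L_j\mid\text{real past}]=(\lambda^*-\lambda^{(j)})\bar D_j(\lambda^{(j)})-r_j(\lambda^{(j)})\le F_j(\bar y_j)-(\lambda^*-\lambda^{(j)})e_j.$$

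If $e_j>0$ then $\lambda^{(j)}=0$, and if $e_j<0$ then $\lambda^{(j)}=1$. In every case, (10) gives

$$\psi(z-e_j)\le\psi(z)+(\lambda^*-\lambda^{(j)})e_j\qquad\text{for all }z.$$

The terms involving $e_j$ in these two bounds cancel.

Given the past, the summands of $D_j$ are independent, have a common sign and are bounded by one. Thus $D_j$ has conditional variance at most $|\bar D_j(\lambda^{(j)})|\le|\bar y_j|\le2m$. The martingale sum $\sum_j(D_j-\bar D_j(\lambda^{(j)}))$ has $L^2$ norm at most $\sqrt{2mK}$. Hence

$$\mathrm{cost}\le\mathbb E\Big[\sum_jF_j(\bar y_j)+\psi\Big(M+\sum_j\bar y_j\Big)\Big]+\sqrt{2mK}.$$

Condition on all real menus. Then $y_j$ has mean $\bar y_j$. Also, $M'+U+Y_K=M+\xi'_1+Y_K$ has mean $M+\sum_j\bar y_j$. Jensen's inequality, (10) and $\mathbb EU=0$ yield

$$\mathrm{cost}\le\mathbb E\Big[\sum_jF_j(y_j)+\psi(M'+Y_K)\Big]+\mathbb EU^++\sqrt{2mK}.$$

Insert (11) and (14). With the chosen $\varepsilon$ and $m$, all remainder terms are $O(B^{1/4}\sqrt K\log B)$. The imitated policy was arbitrary, so (4) follows. □

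### B.5 Proof of Theorem 3

**The market.** Every impression costs one. Let $p=\kappa/\sqrt T$, where the absolute constant $\kappa\le1/32$ is fixed below. A round offers a *premium* impression with probability $1/2$, an *ordinary* impression with probability $p$, and nothing otherwise. Ordinary values are uniform on $[0,1]$. Premium values are uniform on $[1-T^{-2},1]$.

With unit costs, the optimal policy compares each value with the marginal value of budget. Hence $\mathrm{OPT}=\mathcal J^*(T)$. From now on we count premium values as exactly one. This changes every payoff by at most $1/T$, which is negligible beside $\sqrt T/K\ge T^{-1/2}$.

A purchase beyond the budget gains at most one and incurs a penalty of one. Thus the hard and penalized optima agree. Given a policy with $K$ updates, let $u_t\in[0,1]$ be its threshold for ordinary impressions. Under a hard budget, set $u_t=1$ after exhaustion. The sequence $u_t$ is predictable and changes at most $K$ times. Keeping these thresholds and buying *every* premium impression cannot lower the penalized payoff. It suffices to bound this modified policy.

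**The marginal value of budget.** Let $V_n(x)$ be the optimal penalized value with $n$ rounds and $x\in\mathbb Z$ units left, so that $V_0(x)=\min(x,0)$. Put

$$\theta_n(x)=V_n(x)-V_n(x-1),\qquad g_n(x)=\theta_n(x)-\theta_n(x+1).$$

As long as $\theta_{n-1}$ takes values in $[0,1]$, Bellman's equation reads

$$V_n(x)=V_{n-1}(x)+\varphi(\theta_{n-1}(x)),\qquad\varphi(\theta)=\tfrac12(1-\theta)+\tfrac p2(1-\theta)^2.$$

The mean value theorem gives

$$\theta_n(x)=\theta_{n-1}(x)+q_n(x)g_{n-1}(x-1),\qquad q_n(x)\in[\tfrac12,\tfrac12+p].\tag{15}$$

This is a convex combination of $\theta_{n-1}(x)$ and $\theta_{n-1}(x-1)$, so $\theta_n\in[0,1]$ by induction. With $s_n(x)=(q_n(x)-\frac12)g_{n-1}(x-1)$, we obtain

$$g_n(x)=\tfrac12\big(g_{n-1}(x)+g_{n-1}(x-1)\big)+s_n(x)-s_n(x+1),$$

and $g_0$ is the unit mass at zero.

Let $P_n$ be the mass function of $\mathrm{Bin}(n,1/2)$. It is unimodal with maximum at most $(n+1)^{-1/2}$. Its first difference therefore has $\ell^1$ norm at most $2(n+1)^{-1/2}$. Unrolling the recursion gives

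$$\|g_n-P_n\|_\infty\le2p\sum_{k=1}^n\frac{\|g_{k-1}\|_\infty}{\sqrt{n-k+1}}.$$

We have $\sum_{k=1}^n(k(n+1-k))^{-1/2}\le4$ and $16p\le(T+1)^{-1/2}$. Induction on $n\le T$ now yields

$$\|g_n\|_\infty\le\frac2{\sqrt{n+1}},\qquad\|g_n-P_n\|_\infty\le16p.\tag{16}$$

**The optimal threshold diffuses.** Let $A_t$ indicate a purchase by the modified policy. Put $x_t=B-\sum_{s\le t}A_s$ and $\Theta_t=\theta_{T-t}(x_{t-1})$. Telescoping Bellman's equation shows that the policy loses exactly

$$\frac p2\,\mathbb E\sum_t(u_t-\Theta_t)^2.\tag{17}$$

By (15),

$$\Theta_{t+1}-\Theta_t=\Gamma_t\big(A_t-q_{T-t}(x_{t-1})\big),\qquad\Gamma_t=g_{T-t-1}(x_{t-1}-1).$$

Consider $t\le T/2$. By (16), $|\Gamma_t|\le3/\sqrt T$. The conditional mean of $A_t$ lies in $[\frac12,\frac12+p]$, so the conditional drift of $\Theta_t$ is at most $3\kappa/T$ in absolute value.

Next,

$$x_{t-1}-1-\frac{T-t-1}2=B-\frac T2-\sum_{s<t}\Big(A_s-\frac12\Big).$$

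The sum has drift at most $pT/2$, and its martingale part has variance at most $T/8$. By Chebyshev's inequality, the left side lies in $[-\sqrt T,\sqrt T]$ with probability at least $1/2$. On that event, the local limit theorem for the binomial gives $P_{T-t-1}(x_{t-1}-1)\ge c_1/\sqrt T$, for an absolute $c_1\in(0,1]$ and large $T$.

Fix $\kappa=c_1/32$. Then (16) gives $\Gamma_t\ge c_1/(2\sqrt T)$ on the same event. The conditional variance of $A_t$ is at least $1/5$. Each martingale increment of $\Theta$ in this range thus has second moment at least $c_1^2/(40T)$.

For integers $1\le t,\ell\le T/4$, let $S_t=\Theta_{t+\ell}-\Theta_t$. Orthogonality and the drift bound give $\|S_t\|_2\ge c_1\sqrt{\ell/(40T)}-3\kappa\ell/T$. Together with Azuma's inequality, this gives

$$\mathbb ES_t^2\ge\frac{c_1^2\ell}{100T},\qquad\mathbb ES_t^4\le\frac{C\ell^2}{T^2}.\tag{18}$$

**Few updates cannot follow it.** If $u_t=u_{t+\ell}$, then

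$$S_t^2\le2(u_t-\Theta_t)^2+2(u_{t+\ell}-\Theta_{t+\ell})^2.$$

On every path, at most $K\ell$ indices have $u_t\ne u_{t+\ell}$. Bounding their contribution by Cauchy–Schwarz and using (18), we find

$$4\,\mathbb E\sum_t(u_t-\Theta_t)^2\ge\sum_{t\le T/4}\mathbb ES_t^2-\Big(K\ell\sum_{t\le T/4}\mathbb ES_t^4\Big)^{1/2}\ge\ell\Big(\frac{c_1^2}{500}-C\sqrt{\frac{K\ell}T}\Big).$$

Take $\ell=\lfloor c_2T/K\rfloor$ for a small absolute $c_2>0$. For $K\le c_2T$, the right side is at least a constant times $T/K$. By (17), the loss is at least a constant times $\sqrt T/K$. □

### B.6 Proof of Proposition 1

Every impression costs one. A round offers a premium impression of value $1$ with probability $1/4$, an ordinary impression of value $1/2$ with probability $1/2$, and nothing otherwise. As in Appendix B.5, perturb the values downward by at most $T^{-2}$ to remove ties. Up to an error of $1/T$, every policy earns

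$$\frac B2+\frac T8-\frac12\,\mathbb E[\text{unused budget}+\text{missed premium impressions}].\tag{19}$$

**An unrestricted policy.** We use a budget-ratio rule, as in Arlotto & Gurvich (2019). Let $x_t$ be the budget after round $t$, and put $z_t=2x_t-(T-t)$. Always bid for premium impressions, and bid for an ordinary impression in round $t+1$ exactly when $z_t\ge0$.

The process $z_t$ starts in $\{-1,0\}$ and has steps $\pm1$. When nonzero, it moves toward zero with probability at least $3/4$. Hence $\mathbb E2^{|z_{t+1}|}\le\frac78\mathbb E2^{|z_t|}+2$, which gives $\mathbb E2^{|z_t|}\le16$. It follows that $\mathbb Ex_T=O(1)$ and $\Pr(x_t=0)\le16\cdot2^{-(T-t)}$. The expectation in (19) is therefore $O(1)$.

**A fixed schedule.** Let $n=|I_K|$ and condition on the history at the last update. Let $x$ be the remaining budget, and let $a\le3/4$ be the probability that a round's impression clears the posted price. If $a<1/8$, at least $n/8$ premium impressions are missed in expectation.

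Otherwise, let $N\sim\mathrm{Bin}(n,a)$ count the impressions that clear the price. Each of them is premium with conditional probability at least $1/3$. The expectation in (19) is then at least

$$\mathbb E(x-N)^++\tfrac13\mathbb E(N-x)^+\ge\tfrac13\mathbb E|N-x|\ge\tfrac16\mathbb E|N-N'|,$$

where $N'$ is an independent copy of $N$. For $a\in[1/8,3/4]$, the difference $N-N'$ has second moment of order $n$ and fourth moment $O(n^2)$. Hölder's inequality shows that $\mathbb E|N-N'|$ is at least a constant times $\sqrt n$. Comparing the two policies in (19) proves the claim. □
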